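# METRIC DOWKER DUALITY IS GOVERNED BY THE WASSERSTEIN SINGULAR VALUE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wasserstein singular vectors equip the samples and the features of a data matrix with two metrics and one number, the eigenvalue $\lambda$. The two metrics are known to be close when the features have small relative spread $s$ over the samples. We show that the eigenvalue alone forces them to be close. With $\kappa=1-\lambda^4$, their relative Gromov–Wasserstein distance is at most of order $\sqrt{\kappa\log(e/\kappa)}$, for matrices of any size and features of any spread. For the solutions that the existence theorem provides, we determine the worst case jointly in both parameters: it is of order $\sqrt{\kappa\log(es^2/\kappa)}$. This improves the spread bound, including its constant, and leaves the spread only inside a logarithm. The logarithm is necessary, and it occurs because quadratic transport is critical. For $p$-Wasserstein singular vectors the sharp rate is $\kappa^{1/2}$ when $1<p<2$ and $\kappa^{1/p}$ when $p>2$. For $p=1$ there is no decay relative to the mean distance.

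## 1 INTRODUCTION

A nonnegative matrix can be read by rows, as samples distributed over features, or by columns, as features distributed over samples. The Wasserstein singular vector (WSV) problem of Huizing et al. (2022) turns both readings into geometries by asking that each be the optimal transport geometry over the other. Anonymous (2027) proves that almost every matrix has a solution and compares its two sides. Their Gromov–Wasserstein distance is at most $\sqrt2$ times the mean spread of the features. This *metric Dowker duality* is proved by replacing each feature with a nearby sample, so it is informative only for localized features.

Dowker's original theorem (Dowker, 1952) has no locality hypothesis. It uses only that rows and columns come from one relation. The rows and columns of a WSV pair likewise come from one joint distribution, and the eigenvalue records how much distance is lost in passing between them. This suggests a question. *If little distance is lost, must the two geometries agree, even when no feature is localized?*

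They must, and we find the exact rate. Draw two sample–feature pairs from the matrix, and record the distance of the two samples and that of the two features. The eigen-equations say that each squared distance nearly dominates the other in conditional mean. Two random variables can do this only if they are nearly equal.

We contribute:

- A comparison of eigenvalue and spread. Small spread forces $\lambda$ towards $1$. So do small overlaps and a large second singular value, and $\lambda$ can tend to $1$ while the features are uninformative (Section 2).
- A duality bound in terms of the eigenvalue, with examples matching it up to a universal constant for all $0<\kappa\le s^2\le1$ (Section 3).
- The sharp rate for every transport exponent $1\le p<\infty$ (Section 4).

## 2 THE EIGENVALUE DEFICIT

Let $X,Y$ be finite sets with at least two points each, and let $\pi$ be a probability distribution on $X\times Y$ with positive marginals $\mu_X,\mu_Y$. Its conditionals are $\varphi_x=\pi(x,\cdot)/\mu_X(x)$ and $\psi_y=\pi(\cdot,y)/\mu_Y(y)$. An *eigen-pair* consists of metrics $d_X,d_Y$ and a number $\lambda>0$ such that, for all $x,x',y,y'$,

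$$\mathcal W_2^{d_Y}(\varphi_x,\varphi_{x'})=\lambda\,d_X(x,x'),\qquad \mathcal W_2^{d_X}(\psi_y,\psi_{y'})=\lambda\,d_Y(y,y').\tag{1}$$

Here $\mathcal W_p^d=(\mathsf{OT}^{d^p})^{1/p}$, and $\mathsf{OT}^c$ is the optimal transport cost for the ground cost $c$. Always $\lambda\le1$. We call $\kappa:=1-\lambda^4$ the *deficit*.

**Notation.** For a distribution $\alpha$ on $X$ let $\sigma^2(\alpha)=\frac12\sum_{x,x'}\alpha(x)\alpha(x')d_X(x,x')^2$. The *scale*, the *mean spread* and the *relative spread* are given by

$$\sigma=\sigma(\mu_X),\qquad \bar\sigma_Y^2=\sum_y\mu_Y(y)\,\sigma^2(\psi_y),\qquad s=\bar\sigma_Y/\sigma .$$

The *pair law* $C(x,x')=\sum_y\mu_Y(y)\psi_y(x)\psi_y(x')$ satisfies $2\bar\sigma_Y^2=\sum C\,d_X^2$. Thus $s=1$ means that samples sharing a feature are, in mean square, as far apart as independent ones.

**Snowflake pairs.** A *lumping* is a pair of partitions of $X$ and $Y$ such that points in one class give the same conditional mass to every class of the other side. The coupling is *unlumpable* if its only lumpings are the finest pair and the coarsest pair. We call an eigen-pair a *snowflake pair* if $d_X^2$ and $d_Y^2$ are also metrics. By Anonymous (2027, Theorem 1), almost every $\pi$ is unlumpable, and every unlumpable $\pi$ has a snowflake pair.

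**Size of the deficit.** Let $\varrho$ be the second singular value of the matrix $\pi(x,y)/\sqrt{\mu_X(x)\mu_Y(y)}$. Let $\omega_X=\max_{x\ne x'}\sum_y\min\{\varphi_x(y),\varphi_{x'}(y)\}$ be the largest overlap of two rows, and $\omega_Y$ that of two columns.

**Proposition 1 (Bounds on the deficit).** *Every eigen-pair satisfies*

$$\text{(a)}\ \ \kappa\le1-\varrho^2,\qquad\text{(b)}\ \ \kappa\le\omega_X+\omega_Y,\qquad\text{(c)}\ \ \kappa\ge s^2\min_y\mu_Y(y).$$

*Every snowflake pair also satisfies* (d) $\kappa\le s^2$.

The proof is in Section A. Parts (a) and (d) adapt two curvature arguments of Ollivier (2009). By (c) and (d), deficit and squared spread are comparable for a bounded number of equally weighted features. For wide matrices they separate.

**Example 1 (Small deficit, full spread).** Let $\pi$ be uniform on the point–line incidences of a projective plane of order $q$, with $N=q^2+q+1$ points. The discrete metrics form a snowflake pair. Both overlaps equal $1/(q+1)$, and $C(x,x')=\frac{N}{(q+1)^2}\mu_X(x)\mu_X(x')$ for $x\ne x'$. Hence every eigen-pair has

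$$\kappa\le\frac2{q+1},\qquad s^2\ge\min_{x\ne x'}\frac{C(x,x')}{\mu_X(x)\mu_X(x')}\ge1-\frac1{q+1}.$$

The overlaps and this minimum are continuous in $\pi$. So $\kappa\to0$ and $s\to1$ also along suitable unlumpable perturbations.

## 3 DUALITY FROM THE EIGENVALUE

**Comparison.** We measure the disagreement of the two sides by the order-one Gromov–Wasserstein distance (Mémoli, 2011) between $(X,d_X,\mu_X)$ and $(Y,\lambda d_Y,\mu_Y)$:

$$G:=\tfrac12\min_{\gamma\in\Pi(\mu_X,\mu_Y)}\sum_{x,y,x',y'}\big|d_X(x,x')-\lambda d_Y(y,y')\big|\,\gamma(x,y)\gamma(x',y').\tag{2}$$

Anonymous (2027, Theorem 3) proves $G\le\sqrt2\,s\,\sigma$. For $0<\kappa\le s^2$ put

$$\Phi(\kappa,s):=\sqrt{\frac\kappa2\Big(3+\log\frac{s^2}{\kappa}\Big)},\qquad\Phi(0,s):=0 .$$

This function is nondecreasing in each argument.

**Theorem 1 (Duality without spread).** *Every eigen-pair satisfies $G\le\sigma\,\Phi(\kappa,1)$. Every snowflake pair also satisfies*

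$$G\le\sigma\,\Phi(\kappa,s).$$

*Both bounds hold for the objective of* (2) *at $\gamma=\pi$.*

Transposing $\pi$ gives the row versions, with the same $\kappa$. Since $\Phi(\kappa,s)\le\Phi(s^2,s)=\sqrt{3/2}\,s$, the second bound improves the earlier one for every snowflake pair with $s>0$. The first bound needs no spread. By Proposition 1(a,b), agreement of the two geometries can therefore be certified before any transport problem is solved, from one ordinary singular value or from the overlaps.

Section B has the proof. It bounds the disagreement that crosses a given distance level. Each dyadic range of levels contributes $O(\kappa)$ to the squared error, and only the levels between about $\sigma\sqrt\kappa$ and $\sigma s^2/\sqrt\kappa$ matter. The logarithm counts these ranges. All of them can contribute at once.

**Theorem 2 (Sharpness).** *For all $0<\kappa_0\le s_0^2\le1$ there is an unlumpable coupling with a snowflake pair such that*

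$$\kappa\le\kappa_0,\qquad s\le s_0,\qquad G\ge\tfrac1{1400}\,\sigma\,\Phi(\kappa_0,s_0).$$

The examples are weighted paths whose vertices alternate between samples and features. Seen from one end, the samples lie at even multiples of a length $\delta$ and the features at odd multiples. The mass along this stretch is divided evenly between dyadic scales. No coupling $\gamma$ can remove the offset.

**Locations.** Example 1 shows that a small deficit does not localize the features in general. It does when small balls of the sample geometry carry mass. Let $m(r)=\min_x\mu_X\{x':d_X(x,x')\le r\}$.

**Corollary 1 (Locality from the eigenvalue).** *For every eigen-pair and every $r>0$,*

$$C\{(x,x'):d_X(x,x')\ge3r\}\le\frac{4\sigma\,\Phi(\kappa,1)}{r\,m(r)}.$$

**Reported values.** In each row of Table 2 of Anonymous (2027) that lists $\lambda$ and $s$, the deficit is within a factor $2$ of $s^4$. In this regime $\Phi$ is of order $s^2\sqrt{\log(e/s)}$. At $\lambda=0.998$ and $s=0.35$ the bound falls from $0.49\sigma$ to $0.15\sigma$. A nearly quadratic law also fits the distances reported there for language-model codes, $0.005\sigma$ at $s=0.11$ and $0.48\sigma$ at $s=1.00$. These values come from entropic approximations of (1), so the comparison is only indicative.

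*Remark 1.* Theorem 1 has no Gromov–Hausdorff analogue. Take the $3\times2$ coupling with rows $\frac12(1-\kappa,0)$, $\frac12(\kappa,\kappa)$ and $\frac12(0,1-\kappa)$. It has a snowflake pair of deficit $\kappa$, with $d_X(i,j)^2=|i-j|$ and $(\lambda d_Y)^2=2(1-\kappa)$ between the two features. Every correspondence matches two samples to one feature. So the Gromov–Hausdorff distance is at least $\frac12$, while $\sigma\le1$.

## 4 OTHER TRANSPORT EXPONENTS

For $1\le p<\infty$, a *$p$-eigen-pair* solves (1) with $\mathcal W_p$ in place of $\mathcal W_2$. Its deficit is $\kappa=1-\lambda^{2p}$, its scale is given by $\sigma^p=\frac12\sum\mu_X(x)\mu_X(x')d_X(x,x')^p$, and $G$ is again (2). Huizing et al. (2022) use $p=1$. Let $\Omega_p(\kappa_0)$ be the supremum of $G/\sigma$ over all $p$-eigen-pairs of all couplings with $\kappa\le\kappa_0$.

**Theorem 3 (Quadratic transport is critical).** *For $0<\kappa_0\le\frac12$, up to factors depending only on $p$,*

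$$\Omega_p(\kappa_0)\asymp\begin{cases}1,&p=1,\\ \kappa_0^{1/2},&1<p<2,\\ \big(\kappa_0\log(1/\kappa_0)\big)^{1/2},&p=2,\\ \kappa_0^{1/p},&p>2.\end{cases}$$

The proof is in Section C. The worst disagreement sits at typical distances for $1<p<2$ and at very short distances for $p>2$. At $p=2$ all scales in between contribute equally.

*Remark 2.* The failure at $p=1$ comes from heavy tails. Relative to the root mean square distance, every $1$-eigen-pair still satisfies $G\le\frac12\sqrt\kappa\,\|d_X\|_{L^2(\mu_X\otimes\mu_X)}$.

## 5 RELATED WORK

**Wasserstein singular vectors and Dowker duality.** The closest result is Theorem 3 of Anonymous (2027), to our knowledge the only earlier comparison of the two WSV geometries. That paper proves $\lambda\le1$ by bounding optimal transport by the product coupling and averaging. Our Lemma 1 is the same bound before averaging. Gaukstad et al. (2026) interleave the Vietoris–Rips filtrations of rows and columns in Euclidean metrics, also under a locality hypothesis.

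**Curvature of Markov chains.** For a snowflake pair, the chain sample $\to$ feature $\to$ sample has coarse Ricci curvature at least $\kappa$ in the metric $d_X^2$. Proposition 1(a,d) are then the spectral gap bound and the averaged Bonnet–Myers bound of Ollivier (2009). Völlering (2017) studies metrics of constant curvature for a single chain and relates the exponents $p$ by taking roots. Our examples use the known principle that a monotone eigenfunction of a birth–death chain defines an optimally contracted metric. It goes back to M.-F. Chen; see Chafaï & Joulin (2013), and Salez (2023) for monotone chains. None of these works compares two metric spaces.

**Level sets.** Integrable variables with $\mathbb E[A\mid B]=B$ and $\mathbb E[B\mid A]=A$ are equal. Lemma 2 quantifies the textbook proof (Williams, 1991, Exercise 9.2). Integrating it over levels resembles the truncation method for elliptic equations with $L^1$ data (Boccardo & Gallouët, 1989). Our lower bounds compare distributions of distances, following Mémoli (2011).

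## 6 OUTLOOK

**Theory.** Consider $k$ equally weighted features with $s$ bounded below. Proposition 1(c) shows that the deficit is at least of order $1/k$, and Example 1 attains order $1/\sqrt k$. We do not know the true order.

**Application.** Agreement of the two geometries and locality of the features are different properties. Small overlaps already give the first, even for uninformative features. Agreement is therefore not by itself evidence of interpretability, and we suggest reading $\kappa$ as a certificate of agreement and $s$ as one of locality.

## REPRODUCIBILITY STATEMENT

Sections A–C contain all proofs. They have not been machine-checked. We ran no experiments.

## A PROOFS FOR SECTION 2

### A.1 Two random distances

Fix a $p$-eigen-pair. Let $(x,y)$ and $(x',y')$ be independent with law $\pi$, and set

$$A=d_X(x,x')^p,\qquad B=\big(\lambda d_Y(y,y')\big)^p .$$

Then $\mathbb EA=2\sigma^p>0$.

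**Lemma 1 (Mutual domination).** $\mathbb E[A\mid y,y']\ge B$ *and* $\mathbb E[B\mid x,x']\ge(1-\kappa)A$.

*Proof.* Given $(y,y')$, the pair $(x,x')$ has law $\psi_y\otimes\psi_{y'}$. This is a coupling of $\psi_y$ and $\psi_{y'}$, so its cost is at least $\mathcal W_p^{d_X}(\psi_y,\psi_{y'})^p=B$. Likewise $\mathbb E[B\mid x,x']\ge\lambda^p\,\mathcal W_p^{d_Y}(\varphi_x,\varphi_{x'})^p=\lambda^{2p}A$. □

In particular $\mathbb EA\ge\mathbb EB\ge(1-\kappa)\mathbb EA$, so $\kappa\ge0$.

### A.2 Proof of Proposition 1

Let $p=2$, $v=d_X^2$ and $Q_x=\sum_y\varphi_x(y)\psi_y$. Couple $\varphi_x,\varphi_{x'}$ optimally, and then couple $\psi_y,\psi_{y'}$ optimally for each outcome $(y,y')$. By (1),

$$\mathsf{OT}^v(Q_x,Q_{x'})\le\lambda^4v(x,x').\tag{3}$$

(a) The Markov matrix $Q$ is similar to $MM^{\mathsf T}$, where $M$ is the matrix defining $\varrho$. So it has a nonconstant eigenfunction $f$ with eigenvalue $\varrho^2$. Let $L=\max_{x\ne x'}|f(x)-f(x')|/v(x,x')>0$. By (3), $|Qf(x)-Qf(x')|\le L\lambda^4v(x,x')$. Hence $\varrho^2L\le\lambda^4L$.

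(b) Let $a_X,a_Y>0$ be the smallest off-diagonal entries of $d_X^2,d_Y^2$. Any coupling of two distinct rows has mass at least $1-\omega_X$ off the diagonal. Thus $\lambda^2a_X\ge(1-\omega_X)a_Y$, and likewise $\lambda^2a_Y\ge(1-\omega_Y)a_X$. Multiplying gives $\lambda^4\ge1-\omega_X-\omega_Y$.

(c) By Lemma 1, $\mathbb E[A-B\mid y,y']\ge0$. For $y=y'$ it equals $2\sigma^2(\psi_y)$. Therefore

$$2\kappa\sigma^2\ge\mathbb E(A-B)\ge2\sum_y\mu_Y(y)^2\sigma^2(\psi_y)\ge2\bar\sigma_Y^2\min_y\mu_Y(y).$$

(d) Since $v$ is a metric, so is $\mathsf{OT}^v$. Mix the couplings in (3) over $x'\sim\mu_X$. As $\mu_XQ=\mu_X$, this gives $\mathsf{OT}^v(Q_x,\mu_X)\le\lambda^4\,\mathsf{OT}^v(\delta_x,\mu_X)$. The triangle inequality then yields

$$\kappa\,\mathsf{OT}^v(\delta_x,\mu_X)\le\mathsf{OT}^v(\delta_x,Q_x).$$

Average over $x\sim\mu_X$ and use $\mu_X(x)Q_x(x')=C(x,x')$. The result is $2\kappa\sigma^2\le2\bar\sigma_Y^2$. □

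## B PROOFS FOR SECTION 3

Sections B.1 and B.2 prove the upper bounds. Sections B.3 and B.4 construct the examples. The lemmas are stated for general $p$, for use in Section C.

### B.1 Crossing a level

For upper bounds we rescale both metrics so that $\sigma=1$. Let $U$ and $V$ be the smaller and the larger of $d_X(x,x')$ and $\lambda d_Y(y,y')$, and let $D=V-U$. The objective of (2) at $\gamma=\pi$ is $\frac12\mathbb ED$.

**Lemma 2 (Crossing bound).** *For every $r\ge0$,*

$$\mathbb E\big[(V^p-U^p)\,\mathbf 1\{U\le r<V\}\big]\le2\kappa .$$

*Proof.* The integrand equals $(A-B)\mathbf 1\{A>r^p\}+(B-A)\mathbf 1\{B>r^p\}$. Condition the first term on $(x,x')$ and the second on $(y,y')$. By Lemma 1 their expectations are at most $\kappa\,\mathbb EA=2\kappa$ and $0$. □

If $\kappa=0$, letting $r$ run over the values of $U$ gives $D=0$ almost surely. From now on $\kappa>0$.

### B.2 Proofs of Theorem 1 and Corollary 1

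Let $p=2$. Put $S=1$ for the first bound and $S=s$ for the second. In both cases $\kappa\le S^2$, by Proposition 1(d) in the second.

*Step 1: $\mathbb E(V^2-U^2)\le4S^2$.* For $S=1$, use $\mathbb E|A-B|\le\mathbb EA+\mathbb EB\le4$. For a snowflake pair, $A=\mathsf{OT}^v(\delta_x,\delta_{x'})$ and $B=\mathsf{OT}^v(\psi_y,\psi_{y'})$, so the triangle inequality gives

$$|A-B|\le\mathsf{OT}^v(\delta_x,\psi_y)+\mathsf{OT}^v(\delta_{x'},\psi_{y'}).$$

Each term on the right has mean $2s^2$.

*Step 2: three ranges of levels.* Let $a=\sqrt\kappa/3$ and $b=6S^2/\sqrt\kappa$, so $a<b$. Write $D=D_1+D_2+D_3$, where the summands are the lengths of the intersections of $[U,V]$ with $[0,a]$, $[a,b]$ and $[b,\infty)$.

Clearly $D_1\le\sqrt\kappa/3$. Since $V^2-U^2=\int_U^V2r\,dr\ge2bD_3$, Step 1 gives $\mathbb ED_3\le\sqrt\kappa/3$. Cauchy–Schwarz on $I=[U,V]\cap[a,b]$ gives

$$D_2^2\le\int_I2r\,dr\int_I\frac{dr}{2r}\le(V^2-U^2)\int_a^b\mathbf 1\{U\le r<V\}\,\frac{dr}{2r}.$$

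By Lemma 2, $\mathbb ED_2^2\le\kappa\log(b/a)=\kappa\log(18S^2/\kappa)$.

*Step 3: summing.* Let $\ell=3+\log(S^2/\kappa)\ge3$. Since $18<e^3$,

$$\mathbb ED\le\tfrac23\sqrt\kappa+\sqrt{\kappa\ell}\le\Big(1+\tfrac2{3\sqrt3}\Big)\sqrt{\kappa\ell}\le\sqrt{2\kappa\ell}=2\,\Phi(\kappa,S).$$

This proves Theorem 1. □

For Corollary 1, draw a further sample $\tilde x$ from $\psi_y$, independently of everything else given $y$. Then $(x,\tilde x)$ has law $C$ and is independent of $x'$. Comparing both distances with $\lambda d_Y(y,y')$ gives

$$\mathbb E\,|d_X(\tilde x,x')-d_X(x,x')|\le2\,\mathbb ED\le4\,\Phi(\kappa,1).$$

The integrand is at least $r$ when $d_X(x,\tilde x)\ge3r$ and $d_X(x,x')\le r$. That event has probability at least $m(r)\,C\{d_X\ge3r\}$. □

### B.3 Path couplings

For every $1$-Lipschitz function $h$, (2) implies

$$2G\ge\mathbb E\,h\big(\lambda d_Y(y,y')\big)-\mathbb E\,h\big(d_X(x,x')\big),\tag{4}$$

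because the two expectations depend only on the marginals.

Let $n\ge2$ be even and $0<\kappa<1$. On the path with vertices $-1,0,\dots,n+1$, let $X$ be the even vertices and $Y$ the odd ones. Choose *positions*

$$0=u_{-1}=u_0<u_1<\dots<u_n=u_{n+1},$$

and put $\Delta_j=u_j-u_{j-1}$. Define *targets* $t_j=u_j$ for odd $j$ and $t_j=u_j+\kappa(1-u_j)$ for even $j$. Assume that

$$u_{j-1}<t_j<u_{j+1}\qquad(0\le j\le n).\tag{5}$$

Then $c_0=1$ and

$$c_{j+1}(u_{j+1}-t_j)=c_j(t_j-u_{j-1})\qquad(0\le j\le n)\tag{6}$$

define positive weights. Let $\pi$ give the edge $\{j-1,j\}$ the mass $c_j/Z$, where $Z=\sum_{j=0}^{n+1}c_j$. Write $F_j=c_j\Delta_j$. For odd $j$, (6) says $F_{j+1}=F_j$.

**Lemma 3 (Path eigen-pairs).** *Let $\lambda^{2p}=1-\kappa$. Set $d_X(i,j)=|u_i-u_j|^{1/p}$ on $X$ and $\lambda d_Y(i,j)=|u_i-u_j|^{1/p}$ on $Y$. This is a $p$-eigen-pair of deficit $\kappa$, and $d_X^p,d_Y^p$ are metrics. Both marginals have mean position $1$, and $1/Z\le\sigma^p\le1$.*

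*Proof.* The positions within each side are distinct, so all four functions are metrics. The conditional at vertex $j$ has mean position $t_j$. This is (6) at interior vertices and is immediate at the two ends.

Let $i<j$ have equal parity. The conditional at $i$ is supported weakly to the left of that at $j$. So every coupling of the two has cost $t_j-t_i$ for the ground cost $|u-u'|$. This equals $u_j-u_i$ on $Y$ and $\lambda^{2p}(u_j-u_i)$ on $X$, which gives both eigen-equations.

The mean positions satisfy $\bar u_X=\bar u_Y$ and $\bar u_Y=\bar u_X+\kappa(1-\bar u_X)$, so both are $1$. Hence $2\sigma^p=\mathbb E|u_x-u_{x'}|\le2$. By Jensen's inequality,

$$2\sigma^p\ge\mathbb E|u_x-1|=2\,\mathbb E(1-u_x)_+\ge2\mu_X(0)\ge2/Z.\qquad\square$$

**Lemma 4 (Interlaced lattices).** *Let $K\ge1$ be odd and $0<\delta\le1/(K+1)$. There is a $p$-eigen-pair with*

$$\sigma\le1,\qquad G\ge\frac{\delta}{50},\qquad\kappa\le\frac{p\,\delta^p}{2\sum_{j=1}^Kj^{1-p}}.$$

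*If $p=2$ and $K\ge3$, it is a snowflake pair of an unlumpable coupling, and $s^2\le(K+1)\kappa$.*

*Proof.* Take $n=K+1$, $u_j=(j\delta)^p$ for $0\le j\le K$, and $u_n=2$. Define $\kappa$ by requiring that the numbers $\varepsilon_j=\kappa/\Delta_j$, $1\le j\le n$, sum to $\frac12$. Then $\kappa<\Delta_j/2$ for each such $j$, and $u_K<1$, so (5) holds. The bound on $\kappa$ follows from $\Delta_j\le pj^{p-1}\delta^p$ for $j\le K$.

*Weights.* By (6), $F_1=\kappa/(1-\varepsilon_1)$. For even $j$ with $2\le j<n$, the number $e=t_j-u_j$ lies in $[0,\kappa]$, and

$$1\le\frac{F_{j+1}}{F_j}=\frac{1+e/\Delta_j}{1-e/\Delta_{j+1}}\le\frac1{(1-\varepsilon_j)(1-\varepsilon_{j+1})}.$$

Each $\varepsilon_j$ occurs at most once in these factors, and $\prod_j(1-\varepsilon_j)\ge\frac12$. Hence $\kappa\le F_j\le2\kappa$ for $1\le j\le n$. It follows that $T:=\sum_{j=1}^nc_j$ lies in $[\frac12,1]$. At $j=n$, (6) reads $\kappa c_{n+1}=c_n(\Delta_n-\kappa)\le2\kappa$. So $c_{n+1}\le2$ and $Z\le4$.

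*Distance.* For $r\ge0$, let $h(r)$ be the distance from $r$ to the set $2\delta\mathbb Z\cup[(K+1)\delta,\infty)$. Then $0\le h\le\delta$.

On $X$, every nonzero distance to the vertex $n$ exceeds $1$, and every other distance to the vertex $0$ lies in $2\delta\mathbb Z$. So $h(d_X(x,x'))=0$ unless both points lie in $X\setminus\{0,n\}$, a set of mass at most $T/Z$.

On $Y$, the vertex $-1$ has mass $1/Z$, and the vertices $1,3,\dots,K$ have total mass $T/Z$. Between $-1$ and any of these, $h(\lambda d_Y)=\delta$. By (4),

$$2G\ge\frac{\delta\,(2T-T^2)}{Z^2}\ge\frac{3\delta}{64},$$

so $G\ge\delta/50$.

*Spread.* Now let $p=2$ and $K\ge3$. The two end features are point masses. For odd $j$ with $1\le j\le K$, the identity $F_j=F_{j+1}$ gives

$$\mu_Y(j)\,\sigma^2(\psi_j)=\frac{c_jc_{j+1}(\Delta_j+\Delta_{j+1})}{Z(c_j+c_{j+1})}=\frac{F_j}Z\le\frac{2\kappa}Z.$$

There are $(K+1)/2$ such $j$, and $\sigma^2\ge1/Z$. Thus $s^2\le(K+1)\kappa$.

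*Unlumpability.* By (6), $c_{j+1}<c_j$ if and only if $2(t_j-u_j)<\Delta_{j+1}-\Delta_j$. For $0\le j<K$ the right side is at least $\delta^2>2\kappa$. For $j=K$ the left side is $0$, and $\Delta_n>1>\Delta_K$. Hence $c_0>c_1>\dots>c_n$.

Take a lumping other than the finest. Let $j$ be the least vertex equivalent to an earlier vertex $i$, so $i\le j-2$. The vertices below $j$ are pairwise inequivalent. Some neighbour of $i$ is equivalent to $j-1$, which forces $i=j-2$.

If $j=1$, the classes of $-1$ and $0$ are adjacent only to each other. The path is connected, so the lumping is the coarsest.

If $j\ge2$, the vertex $j-2$ has the two inequivalent neighbours $j-3$ and $j-1$. Therefore $j\le n$, the vertex $j+1$ is equivalent to $j-3$, and $c_j/c_{j+1}=c_{j-1}/c_{j-2}<1$. This forces $j=n$. But then the end vertex $n+1$ is equivalent to $n-3\ge1$, which has two inequivalent neighbours. This is impossible. □

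### B.4 Proof of Theorem 2

Let $R=s_0^2/\kappa_0\ge1$, and set

$$K+1=4\lceil R^{1/3}\rceil\le8R^{1/3},\qquad H=\sum_{j=1}^K\frac1j,\qquad\delta^2=\frac{\kappa_0H}{512}.$$

Since $H\le K+1$, we have $(K+1)^2\delta^2\le R\kappa_0\le1$. So Lemma 4 applies with $p=2$. It gives $\kappa\le\delta^2/H=\kappa_0/512$ and $s^2\le8R\kappa\le s_0^2$.

Finally $H\ge\log(K+1)\ge(3+\log R)/3$, so $\delta^2\ge\Phi(\kappa_0,s_0)^2/768$. Hence $G/\sigma\ge\delta/50\ge\Phi(\kappa_0,s_0)/1400$. □

## C PROOFS FOR SECTION 4

The case $p=2$ of Theorem 3 follows from Theorems 1 and 2 with $s_0=1$. For the other upper bounds we keep the notation of Section B.1 and use $V^p-U^p\ge V^{p-1}D$.

### C.1 The case $p>2$

Let $a=\kappa^{1/p}$, and let $D'$ be the length of $[U,V]\cap[a,\infty)$. On the event $U\le r<V$ we have $V^p-U^p\ge r^{p-1}D'$. By Lemma 2,

$$\mathbb E D'^2=\int_a^\infty\mathbb E\big[D'\,\mathbf 1\{U\le r<V\}\big]dr\le2\kappa\int_a^\infty r^{1-p}dr=\frac{2\kappa^{2/p}}{p-2}.$$

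So $\mathbb ED\le a+\mathbb ED'\le\big(1+\sqrt{2/(p-2)}\big)\kappa^{1/p}$.

For the lower bound, apply Lemma 4 with $K=1$ and $\delta=\kappa_0^{1/p}/2$. Then $\kappa\le p\,2^{-p-1}\kappa_0\le\kappa_0$ and $G/\sigma\ge\kappa_0^{1/p}/100$.

### C.2 The case $1<p<2$

The weight $w(r)=r^{1-p}/(1+r^p)$ is decreasing, and its integral $I_p$ over $(0,\infty)$ is finite. For $V>0$,

$$(V^p-U^p)\int_U^Vw(r)\,dr\ge V^{p-1}D^2\,w(V)=\frac{D^2}{1+V^p}.$$

Integrating Lemma 2 against $w$ therefore gives $\mathbb E[D^2/(1+V^p)]\le2I_p\kappa$. Also $\mathbb E(1+V^p)\le1+\mathbb EA+\mathbb EB\le5$. By Cauchy–Schwarz, $(\mathbb ED)^2\le10I_p\kappa$.

For the lower bound, let $K$ be the least odd integer with $K\ge\kappa_0^{-1/2}$, and let $\delta=1/(K+1)\ge\sqrt{\kappa_0}/4$. Since $\sum_{j\le K}j^{1-p}\ge K^{2-p}$, Lemma 4 gives $\kappa\le K^{-2}\le\kappa_0$ and $G/\sigma\ge\sqrt{\kappa_0}/200$.

### C.3 The case $p=1$

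The upper bound is $G\le\frac12(\mathbb EA+\mathbb EB)\le2\sigma$.

For the lower bound, use Lemma 3 with $\kappa=\kappa_0\le\frac12$ and $u_j=2^j$ for $1\le j\le n$. Condition (5) holds because $t_0=\kappa$ and $u_j/2<t_j<u_j$ for even $j\ge2$. For even $j$ with $2\le j<n$ we have $u_j-1\ge\Delta_j$, so (6) gives

$$F_{j+1}\le c_j\big(\Delta_j-\kappa(u_j-1)\big)\le(1-\kappa)F_j .$$

As $F_1$ does not depend on $n$, $F_n\to0$ when $n\to\infty$. At $j=n$, (6) gives $\kappa c_{n+1}(u_n-1)\le F_n$. Hence $\mu_Y(n+1)\,u_{n+1}\to0$.

The mean position on $Y$ is $1$, and every feature other than $-1$ has position at least $2$. Therefore

$$\mu_Y(-1)\ge\tfrac12,\qquad\sum_{j\text{ odd},\ 1\le j<n}\mu_Y(j)\,2^j\to1 .$$

Let $h$ be the distance to the set of values of $d_X$. Every nonzero value lies in $[\frac34 2^k,2^k]$ for some even $k$, so $h(2^j)\ge2^{j-1}$ for odd $j\ge1$. By (4),

$$2G\ge2\mu_Y(-1)\sum_{j\text{ odd},\ 1\le j<n}\mu_Y(j)\,2^{j-1}\ge\tfrac12-o(1).$$

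Since $\sigma\le1$, we get $\Omega_1(\kappa_0)\ge\frac14$. This completes the proof of Theorem 3. □

### C.4 Proof of Remark 2

By Lemma 1, $\mathbb E[A(A-B)]\le\kappa\,\mathbb EA^2$ and $\mathbb E[B(B-A)]\le0$. Adding gives $\mathbb E(A-B)^2\le\kappa\,\mathbb EA^2$. For $p=1$ it follows that $2G\le\mathbb E|A-B|\le(\kappa\,\mathbb EA^2)^{1/2}$. □
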